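# A Short Proof of the Regret Bound for the Online Newton's Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the dynamic regret bound of Lesage-Landry, Taylor and Shames for the online Newton's method, with its original constants. The proof consists of one identity, one induction and one telescoping sum. It uses no lemma and never estimates the inverse Hessian at an iterate. We work under the Lipschitz condition that the original proof uses. The condition printed in the original statement is weaker, and we show by example that the bound is false under it. For that weaker condition, our proof yields the bound with a larger constant, which we show is the best possible.

*Index Terms:* online nonconvex optimization, dynamic regret, Newton's method.

## I. Introduction

An online decision maker commits to a point before seeing the loss that will be used to evaluate it. In round $t=0,1,\dots,T$, it plays $\mathbf x_t\in\mathbb R^n$ and then observes a twice differentiable, possibly nonconvex function $f_t:\mathbb R^n\to\mathbb R$. Let $\mathbf x_t^*$ be a minimizer of $f_t$. The initial point $\mathbf x_0$ is given, and the later decisions are measured by the dynamic regret

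$$
\mathtt{Regret}(T)=\sum_{t=1}^T\big(f_t(\mathbf x_t)-f_t(\mathbf x_t^*)\big).
$$

We only use $\nabla f_t(\mathbf x_t^*)=\mathbf 0$, so other stationary points can also serve as comparators.

The online Newton's method (ONM) of Lesage-Landry, Taylor and Shames takes one Newton step per round. Their main result [1, Theorem 1] bounds its regret by $O(V_T+1)$, where $V_T$ is the length of the path traced by the optima. Its proof rests on three lemmas, which treat inverse matrices, a single Newton step, and the invariance of a ball around the optimum. We prove the same inequality directly in Theorem 1.

One hypothesis requires care. The statement in [1] compares the Hessian at a point only with the Hessian at the optimum. The proof in [1] compares it with the Hessian along the whole segment to the optimum. Under the first condition the statement is false, and ONM can have linear regret on a fixed, strongly convex loss. Theorem 1 therefore uses the second condition. Theorem 2 determines the constants for which the bound holds under the first.

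*Related work.* Summing a one-step contraction to bound dynamic regret is the technique of Mokhtari et al. [2], which [1] adapts. Our telescoping step is a condensed form of it. Later work treats an optimistic Newton method for strongly convex losses [3] and time-varying equality constraints [4]. We are not aware of an earlier simplification or correction of [1, Theorem 1].

The local analysis of Newton's method is classical. The radius $2h/(3L)$ below is due to Rheinboldt [5] and to Traub and Woźniakowski [6]. Lipschitz conditions along radii appear in Wang [7]. The usual proofs, e.g., [8, Theorem 1.2.5] and [9, Lemmas 6–8], bound the inverse derivative at the iterate and the linearization error separately, and then multiply the two. We instead absorb the change in the Hessian into the left-hand side of a single inequality, a device familiar from the perturbation theory of linear systems [10, Ch. 7]. Conditions centered at the solution have been studied by Argyros and coauthors, e.g., [11]. We recall the one-step estimate behind Theorem 2, and its radius $2h/(5L)$, from that literature and do not claim them as new.

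## II. Preliminaries

This section fixes notation and separates the two Lipschitz conditions.

### A. Background

Write $\mathbf H_t=\nabla^2f_t$. Vectors carry the Euclidean norm and matrices the induced norm.

**Definition 1 (Online Newton update).** After observing $f_t$, ONM obtains $\mathbf x_{t+1}$ by solving

$$
\mathbf H_t(\mathbf x_t)(\mathbf x_{t+1}-\mathbf x_t)=-\nabla f_t(\mathbf x_t). \tag{1}
$$

Reference [1] assumes that the update is defined in every round. Remark 1 shows that this is automatic in our setting.

Let $e_t=\|\mathbf x_t-\mathbf x_t^*\|$ be the tracking error and $v_t=\|\mathbf x_{t+1}^*-\mathbf x_t^*\|$ the displacement of the optimum. Set

$$
V_T=\sum_{t=0}^{T-1}v_t,\qquad \overline v=\max_{0\le t<T}v_t .
$$

### B. Lipschitz conditions

Fix $L,\gamma>0$. The *radial* condition is

$$
\big\|\mathbf H_t\big(\mathbf x+\tau(\mathbf x_t^*-\mathbf x)\big)-\mathbf H_t(\mathbf x)\big\|\le\tau L\|\mathbf x-\mathbf x_t^*\| \tag{R}
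$$

for all $\tau\in[0,1]$ and $\|\mathbf x-\mathbf x_t^*\|\le\gamma$. It holds in particular when $\mathbf H_t$ is $L$-Lipschitz on this ball. The *centered* condition is the case $\tau=1$ alone:

$$
\|\mathbf H_t(\mathbf x_t^*)-\mathbf H_t(\mathbf x)\|\le L\|\mathbf x-\mathbf x_t^*\|. \tag{C}
$$

Reference [1] states (C), but uses (R) to obtain inequality (5) in the proof of its Lemma 2.

## III. Regret of the Online Newton's Method

We begin with the main bound. The assumptions are numbered as in [1].

**Theorem 1 (Regret bound).** *Let $h,L,\ell,\gamma>0$ and $c=\frac{3L}{2h}$, with $c\gamma<1$. Suppose that, for $t=0,1,\dots,T$:*

1. $\|\mathbf H_t^{-1}(\mathbf x_t^*)\|\le 1/h$;
2. *condition* (R) *holds;*
3. $e_0\le\gamma$;
4. $\overline v\le\gamma-c\gamma^2$;
5. $|f_t(\mathbf x)-f_t(\mathbf x_t^*)|\le\ell\|\mathbf x-\mathbf x_t^*\|$ *whenever* $\|\mathbf x-\mathbf x_t^*\|\le\gamma$.

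*Then ONM satisfies*

$$
\mathtt{Regret}(T)\le\frac{\ell}{1-c\gamma}\,(V_T+\delta),\qquad\delta=c\,(e_0^2-e_T^2). \tag{2}
$$

*Proof.* Suppose that $e_t\le\gamma$ for some $t<T$. Put $\mathbf d=\mathbf x_t-\mathbf x_t^*$, $\mathbf u=\mathbf x_{t+1}-\mathbf x_t^*$ and $\mathbf A_\tau=\mathbf H_t(\mathbf x_t-\tau\mathbf d)$. Assumption 2 gives $\|\mathbf A_\tau-\mathbf A_0\|\le\tau Le_t$. In particular, $\mathbf A_\tau$ is bounded on $[0,1]$, so the fundamental theorem of calculus turns (1) into $\mathbf A_0(\mathbf u-\mathbf d)=-\int_0^1\mathbf A_\tau\mathbf d\,\mathrm d\tau$. Equivalently,

$$
\mathbf A_1\mathbf u=(\mathbf A_1-\mathbf A_0)\mathbf u-\int_0^1(\mathbf A_\tau-\mathbf A_0)\mathbf d\,\mathrm d\tau. \tag{3}
$$

Take norms and use Assumption 1 on the left:

$$
h\|\mathbf u\|\le Le_t\|\mathbf u\|+\tfrac L2e_t^2 .
$$

Since $Le_t\le\frac23h$, this gives $\|\mathbf u\|\le ce_t^2$. By the triangle inequality and Assumption 4,

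$$
e_{t+1}\le ce_t^2+v_t\le\gamma. \tag{4}
$$

By induction from Assumption 3, (4) holds for every $t<T$. Therefore

$$
(1-c\gamma)\sum_{t=1}^Te_t\le\sum_{t=1}^T\big(e_t-ce_t^2\big)\le\sum_{t=1}^T\big(v_{t-1}+ce_{t-1}^2-ce_t^2\big)=V_T+\delta .
$$

Assumption 5 gives $\mathtt{Regret}(T)\le\ell\sum_{t=1}^Te_t$, and (2) follows. ∎

The saving comes from the left-hand side of (3). It carries the Hessian at the optimum, which is the matrix that Assumption 1 controls. Both [1] and the textbook route through [8] solve for $\mathbf u$ with the Hessian at the iterate, and so need a second estimate to transfer Assumption 1 to that matrix. Here, taking norms in (3) does the work of Lemmas 1 and 2 of [1]. Inequality (4) is both its Lemma 3 and the recursion to be summed.

**Remark 1.** The proof applies to any solution of (1), and there is exactly one whenever $e_t\le\gamma$. Indeed, $\mathbf A_0\mathbf z=\mathbf 0$ implies $h\|\mathbf z\|\le\|(\mathbf A_1-\mathbf A_0)\mathbf z\|\le L\gamma\|\mathbf z\|$, and hence $\mathbf z=\mathbf 0$.

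**Remark 2.** In [1], the Lipschitz condition is imposed on a ball of radius $\beta$, and $\gamma=\min\{\beta,\frac{2h}{3L}\}$. Theorem 1 covers every such $\gamma$ for which (2) is defined. At $\gamma=\frac{2h}{3L}$ the denominator vanishes, and the proof in [1] also excludes this value. Our index ranges are likewise those of that proof, which uses the assumptions from round $0$ and sums the regret from round $1$. Counting round $0$, as the introduction of [1] does, adds at most $\ell e_0$.

The constant bound [1, Corollary 1] also follows from (4). It needs neither the convergence analysis of a quadratic map given in the appendix of [1] nor the additional restriction on $\gamma$ imposed there.

**Corollary 1 (Constant regret).** *In the setting of Theorem 1, suppose that $V_T\le\overline V$ and $W:=\overline V+e_0\le\frac h{6L}$. Then $\mathtt{Regret}(T)\le\ell\underline E$, where*

$$
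\underline E=\frac{1-\sqrt{1-4cW}}{2c}.
$$

*Proof.* Note that $\underline E=c\underline E^2+W$. Let $E_t=e_0+\dots+e_t$, so that $E_0\le W\le\underline E$. If $E_t\le\underline E$ and $t<T$, summing (4) gives $E_{t+1}\le cE_t^2+W\le\underline E$. Hence $\mathtt{Regret}(T)\le\ell E_T\le\ell\underline E$. ∎

We now turn to the hypothesis as printed in [1].

**Theorem 2 (Centered condition).** *Fix $h,L>0$, $0<\gamma<\frac{2h}{3L}$ and $0<c<1/\gamma$. In Theorem 1, replace* (R) *by* (C), *and use this $c$ in Assumption 4 and in* (2). *The resulting statement holds for all problem instances if and only if*

$$
c\ge c^*:=\frac{3L}{2(h-L\gamma)}.
$$

*Proof.* Suppose that $c\ge c^*$ and $e_t\le\gamma$. In the notation of the previous proof, (C) gives

$$
\|\mathbf A_\tau-\mathbf A_0\|\le\|\mathbf A_\tau-\mathbf A_1\|+\|\mathbf A_1-\mathbf A_0\|\le(2-\tau)Le_t .
$$

Taking norms in (3) yields $h\|\mathbf u\|\le L\gamma\|\mathbf u\|+\frac{3L}2e_t^2$, so $\|\mathbf u\|\le ce_t^2$. The argument from (4) onward and Remark 1 apply unchanged. Necessity is proved in Section IV-B. ∎

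In particular, under (C) the theorem of [1] becomes true if each $3L$ is replaced by $5L$, because $\gamma<\frac{2h}{5L}$ implies $c^*<\frac{5L}{2h}$. The printed value $c=\frac{3L}{2h}$ is smaller than $c^*$ for every $\gamma$.

## IV. Examples

Both examples are one-dimensional and have strongly convex, twice continuously differentiable losses.

### A. Linear regret with a fixed loss

We adapt the textbook Newton cycle for the polynomial $5x-x^3$. Let $f_t=g$ for all $t$, where

$$
g(0)=g'(0)=0,\qquad g''(x)=\max\{5-3x^2,\,2\}.
$$

The unique minimizer is $0$, and $|g''(x)-g''(0)|=3\min\{x^2,1\}\le3|x|$. Thus Assumption 1 and (C) hold with $h=5$ and $L=3$.

Take $\beta=\gamma=\frac{11}{10}$, which is less than $\frac{2h}{3L}=\frac{10}9$, and start at $x_0=1<\gamma$. Assumption 4 holds because $\overline v=0$. Assumption 5 holds with $\ell=3$ because $0\le g(x)\le\frac52x^2$. Every printed hypothesis of [1, Theorem 1] is therefore met.

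We have $g'(\pm1)=\pm4$ and $g''(\pm1)=2$, so ONM plays $x_t=(-1)^t$. Then $V_T=\delta=0$ and the right-hand side of (2) is zero, whereas

$$
\mathtt{Regret}(T)=Tg(1)=\tfrac94T .
$$

### B. Sharpness of Theorem 2

Let $h,L,\gamma,c$ be as in Theorem 2, with $c<c^*$. For a real number $m>0$, define an even function $g$ by $g(0)=g'(0)=0$ and

$$
g''(x)=\begin{cases}h+L|x|\big(1-2|x/\gamma|^m\big),&|x|\le\gamma,\\ h-L\gamma,&|x|>\gamma.\end{cases}
$$

Then $g''(0)=h$, $|g''(x)-h|\le L|x|$ and $g''\ge h-L\gamma>0$. Integration gives $g'(\gamma)=h\gamma+L\gamma^2\big(\frac12-\frac2{m+2}\big)$. A Newton step on $g$ therefore sends $\pm\gamma$ to $\mp c_m\gamma^2$, where

$$
c_m=c^*\Big(1-\frac4{3(m+2)}\Big).
$$

As $m$ varies, $c_m$ takes every value in $(c^*/3,c^*)$. Moreover, $c^*/3<1/\gamma$ because $\gamma<\frac{2h}{3L}$. We can thus choose $m$ with $c<c_m<1/\gamma$. Set

$$
v=\gamma-c_m\gamma^2,\qquad x_t^*=(-1)^{t+1}\frac v2,\qquad f_t(x)=g(x-x_t^*),\qquad x_0=x_0^*+\gamma .
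$$

Assumptions 1 and 3 and condition (C) hold by construction. Assumption 4 holds because $\overline v=v<\gamma-c\gamma^2$. By convexity, Assumption 5 holds with $\ell=g(\gamma)/\gamma$.

If $x_t-x_t^*=(-1)^t\gamma$, then

$$
x_{t+1}-x_{t+1}^*=(-1)^{t+1}(c_m\gamma^2+v)=(-1)^{t+1}\gamma .
$$

Hence $e_t=\gamma$ in every round, $\delta=0$ and $V_T=vT$. It follows that

$$
\mathtt{Regret}(T)=\ell\gamma T=\frac{\ell V_T}{1-c_m\gamma}>\frac{\ell\,(V_T+\delta)}{1-c\gamma}.
$$

This violates (2) and completes the proof of Theorem 2. ∎

## V. Conclusion

Writing the Newton equation in terms of the Hessian at the optimum reduces the regret analysis of ONM to one identity and one scalar recursion. Under the radial condition used in the proof of [1], this recovers both regret bounds of that paper with their original constants. Under the centered condition printed there, the main bound fails as stated. The same argument restores it with $\frac{3L}{2(h-L\gamma)}$ in place of $\frac{3L}{2h}$ for $\gamma<\frac{2h}{5L}$, and no smaller constant suffices.
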